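# A k-NEAREST NEIGHBOR APPROACH FOR FUNCTIONAL REGRESSION: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the regression of a bounded response $Y$ on a predictor $X$ living in an infinite dimensional separable Hilbert space. A classical estimator runs $k$-nearest neighbors on the first $d$ coefficients of $\ell$ training curves, and chooses $(d,k)$ by penalized least squares on $m$ validation curves. Laloë proved its weak consistency when $\ln\ell/m\to0$ and the penalty obeys a summability condition. We determine exactly which splits and penalties make it consistent for all distributions. The condition on the split is $\ln\ln\ell/m\to0$, and the condition on the penalty is an explicit inequality involving the binary entropy. For nested splits, the same conditions give almost sure convergence. When either condition fails, the estimator is inconsistent for one fixed distribution.

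## 1 Introduction

In functional regression a real response is predicted from a curve, a spectrum or an image (see Ramsay and Silverman [14]). Nearest neighbor averaging makes sense for such data, but in infinite dimension it may converge to the wrong limit. This goes back to Preiss [13], and we refer to Cérou and Guyader [3], Collins, Kumari, and Pestov [4], and Györfi, Pestov, Walk, and Weiss [9] for the statistical consequences. One remedy is to change the rule: the partitioning methods of Hanneke, Kontorovich, Sabato, and Weiss [11] and Györfi and Weiss [10] are strongly universally consistent in separable metric spaces.

Another remedy keeps the nearest neighbor rule, projects the data on $d$ basis functions, and lets a validation sample choose $d$ and $k$. It is due to Biau, Bunea, and Wegkamp [1] for classification and to Laloë [12] for regression. With $\ell$ training and $m$ validation observations, the main theorem of [12] gives weak consistency for bounded responses under two assumptions: $\ln \ell/m\to0$, and the penalty is $\lambda_d/\sqrt m$ with $\sum_d e^{-2(\lambda_d/M)^2}<\infty$, where $M$ bounds the squared loss. Fromont and Tuleau [7] showed that, in classification, a smaller or zero penalty can be preferable. These results are sufficient conditions. Minimal penalties are known in other problems (Birgé and Massart [2]), but we know of no necessary condition for consistency of the present estimator.

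Our main result is a necessary and sufficient condition, for a general penalty. It shows that $\ln\ell$ can be replaced by $\ln\ln\ell$, and by nothing smaller. Thus about $(\ln\ln n)^2$ validation points out of $n$ are enough, even for almost sure convergence, whereas $C\ln\ln n$ points are not enough, whatever the constant $C$ and the penalty. The result also locates the minimal penalty, constant included. For instance, $\kappa\ln d/m$ works exactly when $\kappa\ge M/2$. The most delicate point is the necessity of $\ln\ln\ell$. It rests on a configuration, in a fixed dimension, whose nearest neighbor averages behave like independent random signs along arbitrarily many values of $k$. As in [12], responses are bounded throughout.

Section 2.1 fixes the notation, and Section 2.2 describes the estimator and states the results. Section 3 contains the proofs.

## 2 Consistent functional regression

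### 2.1 Notation

Let $\mathcal H$ be an infinite dimensional separable Hilbert space with orthonormal basis $(\phi_j)_{j\ge1}$, and write $x^{(d)}$ for the projection of $x$ on the span of $\phi_1,\dots,\phi_d$. The data are $n$ independent copies of a pair $(X,Y)$ with law $\rho$ on $\mathcal H\times\mathbb R$. The law of $X$ is $\rho_X$, and $\|\cdot\|_p$ is the norm of $L^p(\rho_X)$. Put
$$f_\rho(x)=\mathbb E[Y|X=x],\qquad f_{\rho,d}(x)=\mathbb E[Y|X^{(d)}=x^{(d)}].$$
By martingale convergence, $\|f_{\rho,d}-f_\rho\|_2\to0$ as $d\to\infty$ ([12], Lemma 3.1).

For $0<M\le\infty$, let $\mathcal P_M$ be the set of all $\rho$ under which $Y$ lies almost surely in an interval of squared length strictly less than $M$. In particular, $\mathcal P_\infty$ consists of all laws with bounded response.

With $h(v)=-v\ln v-(1-v)\ln(1-v)$, define
$$\psi(t)=\ln2-h\Big(\frac12+\sqrt t\Big)=\sum_{r\ge1}\frac{(4t)^r}{2r(2r-1)},\qquad 0\le t\le\frac14 .$$
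This function is continuous and convex, and increases from $0$ to $\ln 2$. It is therefore superadditive. Also, $\psi(t)/t\downarrow2$ as $t\downarrow0$.

### 2.2 k-nearest neighbor with selected dimension

Split the indices deterministically into a training set $\mathcal I_\ell$ and a validation set $\mathcal J_m$, whose sizes $\ell$ and $m=n-\ell$ depend on $n$. We call the split *nested* if both sets increase with $n$, so that each observation keeps its role.

Let $f_{\ell,k,d}(x)$ be the mean response of the $k$ training points for which $\|X_i^{(d)}-x^{(d)}\|$ is smallest, ties being resolved in favor of smaller indices. Given a penalty $p_n(d)\in[0,\infty]$ that tends to infinity with $d$, take any measurable choice of
$$(\hat d,\hat k)\in\operatorname*{arg\,min}_{d\ge1,\ 1\le k\le\ell}\Big[\frac1m\sum_{i\in\mathcal J_m}\big(Y_i-f_{\ell,k,d}(X_i)\big)^2+p_n(d)\Big],\tag{1}$$
and set $\hat f_n=f_{\ell,\hat k,\hat d}$. The estimator of [12] corresponds to $p_n(d)=\lambda_d/\sqrt m$.

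The iterated logarithm already appears in a finite sample bound.

**Proposition 2.1** *Suppose that $Y$ lies in an interval of squared length $M<\infty$, and that $p_n(d)=\kappa\ln d/m$ with $\kappa>M/2$. There is a constant $C$, depending only on $\kappa/M$, such that for $\ell\ge3$ and $m\ge2$,*
$$\mathbb E\|\hat f_n-f_\rho\|_2^2\le C\inf_{d\ge1}\Big[\|f_{\rho,d}-f_\rho\|_2^2+\inf_{1\le k\le\ell}\mathbb E\|f_{\ell,k,d}-f_{\rho,d}\|_2^2+M\frac{\ln d+\ln m+\ln\ln\ell}m\Big].$$

The corresponding inequality in [12] has leading constant one, but its remainder is of order $(\lambda_d+\sqrt{\ln\ell})/\sqrt m$. Proposition 2.1 combines a standard hold-out argument (compare Györfi, Kohler, Krzyżak, and Walk [8], Chapter 7) with a geometric grid of values of $k$. The exact result needs other tools.

To state it, we assume that
$$\ell\to\infty,\qquad m\to\infty,\qquad p_n(d)\to0\ \text{ for each fixed }d,\tag{2}$$
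as $n\to\infty$. We measure the number of cheap dimensions by
$$\Gamma(t)=\limsup_{n\to\infty}\frac1m\ln\#\{d:\ p_n(d)\le t\},\qquad t>0 .$$

**Theorem 2.1** *Assume (2) and let $0<M\le\infty$. Then*
$$\mathbb E\|\hat f_n-f_\rho\|_2^2\to0\quad\text{for every }\rho\in\mathcal P_M$$
*if and only if*
$$\lim_{n\to\infty}\frac{\ln\ln\ell}m=0\tag{3}$$
*and*
$$\Gamma(t)\le\psi(t/M)\quad\text{for all }0<t<M/4.\tag{4}$$
*(For $M=\infty$, (4) reads $\Gamma\equiv0$.) Moreover:*

1. *Suppose that (3) and (4) hold, that the split is nested, and that the penalty either is nondecreasing in $d$ or depends on $n$ only through $m$. Then $\|\hat f_n-f_\rho\|_2\to0$ almost surely for every $\rho\in\mathcal P_M$.*
2. *If (3) or (4) fails, there are $\varepsilon>0$ and $\rho\in\mathcal P_M$, with $X$ compactly supported and $Y$ two-valued, such that $\limsup_n\mathbb P\{\|\hat f_n-f_\rho\|_2>\varepsilon\}=1$.*

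**Corollary 2.1** *Let $\ell,m\to\infty$, $M<\infty$ and $\kappa>0$. For each penalty below, $\hat f_n$ is weakly consistent for all $\rho\in\mathcal P_M$ if and only if (3) holds together with the stated condition.*

| Penalty $p_n(d)$ | Condition |
|---|---|
| $\lambda_d/\sqrt m$, with $\Delta=\sum_de^{-2(\lambda_d/M)^2}<\infty$ | none, even on $\mathcal P_{2M}$ |
| $\kappa\sqrt{\ln d/m}$ | $\kappa\ge c_*M$, where $c_*=\max_{0<u\le1/4}u/\sqrt{\psi(u)}\approx0.301$ |
| $\kappa\ln d/m$ | $\kappa\ge M/2$ |
| $0$ for $d\le d_n$ and $\infty$ otherwise, with $d_n\to\infty$ | $\ln d_n/m\to0$ |

The loss bound assumed in [12] confines $Y$ to an interval of squared length $M$, as one sees by taking $k=\ell$. The first line of the table therefore contains the main theorem of [12]. In the second line, the summability condition would require $\kappa>M/\sqrt2$.

Assumption (2) is itself necessary when $p_n$ is nondecreasing and $p_n(1)=0$. Let $\zeta$ be a fair coin in $\{0,1\}$ and let $a>0$ be small. If $X=0$ and $Y=a\zeta$, then $\hat f_n=a$ whenever all training responses equal $a$, and also whenever the first of them and all validation responses equal $a$. The risk is thus at least $\max(2^{-\ell},2^{-m-1})a^2/4$. If $p_n(d)>a^2$ for infinitely many $n$, take $X=\zeta\phi_d$ and $Y=a\zeta$. For those $n$ we have $\hat d<d$, so $\hat f_n$ is constant and the risk is at least $a^2/4$.

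## 3 Proof

Multiplying $Y$ by $a$, and $p_n$ and $M$ by $a^2$, changes neither the selection (1) nor condition (4). The same holds for a translation of $Y$. We therefore work with $0\le Y\le1$, and all candidate functions take values in $[0,1]$.

Write $P_m$ for the average over the validation sample, and define the validation gain
$$G(g)=P_m\big[(Y-f_\rho(X))^2-(Y-g(X))^2\big].$$
The pair $(\hat d,\hat k)$ maximizes $G(f_{\ell,k,d})-p_n(d)$. For deterministic $g$ we have $\mathbb EG(g)=-\|g-f_\rho\|_2^2$. We always have $|G(g)-G(g')|\le2P_m|g-g'|$.

Two elementary facts will be used repeatedly. First, $|f_{\ell,k,d}-f_{\ell,k',d}|\le(k-k')/k$ for $k'\le k$. Let $0<\varepsilon\le1$ and $1\le a\le b$, and round each integer $k\in[a,b]$ down to a point $k'$ of the grid $\{\lceil a(1+\varepsilon)^r\rceil:r\ge0\}$. Then
$$|f_{\ell,k,d}-f_{\ell,k',d}|\le\varepsilon,\quad\text{and }k'\text{ takes at most }1+2\varepsilon^{-1}\ln(b/a)\text{ values.}\tag{5}$$

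Second, by Chernoff's bound, a sum of independent $[0,1]$-valued variables with total mean at most $a$ reaches $b$ with probability at most $(ea/b)^b$. Hence, for all $R>0$ and $\delta\in(0,1)$, there is $\varepsilon=\varepsilon(R,\delta)\in(0,\delta/3]$ such that every deterministic family of at most $e^{Rm}$ functions $u:\mathcal H\to[0,1]$ with $\|u\|_1\le3\varepsilon$ satisfies
$$\mathbb P\{\max_uP_mu\ge\delta\}\le e^{Rm}(3e\varepsilon/\delta)^{\delta m}\le e^{-m}.\tag{6}$$

**Proof of Proposition 2.1** Here $M=1$. Fix $\lambda\in(1/\kappa,2)$ and put $\beta=(2-\lambda)/4$. For deterministic $g$, a summand of $G(g)$ is $W=2u(X)(Y-f_\rho(X))-u(X)^2$, where $u=g-f_\rho$. By Hoeffding's lemma,
$$\mathbb E[e^{\lambda W}|X]\le e^{-2\lambda\beta u(X)^2}\le1-\lambda\beta u(X)^2 .$$
Thus $\mathbb E\exp\{\lambda m(G(g)+\beta\|g-f_\rho\|_2^2)\}\le1$.

Let $Z$ be the supremum of $G(f_{\ell,k,d})+\beta\|f_{\ell,k,d}-f_\rho\|_2^2-p_n(d)$ over all $(d,k)$. Restricting $k$ to the grid (5) with $\varepsilon=1/m$ lowers it by at most $3/m$. Conditioning on the training sample, bounding the exponential of the supremum by a sum, and using Jensen's inequality, we get
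$$\mathbb EZ\le\frac3m+\frac1{\lambda m}\ln\Big[(1+2m\ln\ell)\sum_{d\ge1}d^{-\lambda\kappa}\Big].$$
For every fixed $(d,k)$, (1) gives $\beta\|\hat f_n-f_\rho\|_2^2\le Z-G(f_{\ell,k,d})+p_n(d)$. It remains to take expectations and use
$$\|f_{\ell,k,d}-f_\rho\|_2^2=\|f_{\ell,k,d}-f_{\rho,d}\|_2^2+\|f_{\rho,d}-f_\rho\|_2^2.\qquad\square$$

### 3.1 Sufficiency

In this subsection the training sample consists of the first $\ell$ terms of an i.i.d. sequence, and the validation sample of the first $m$ terms of an independent one. We need three lemmas. The first is classical (see Devroye [6]). We include a proof because distance ties must be allowed.

**Lemma 3.1** *Fix $d$ and let $k_\ell=\lceil\sqrt\ell\rceil$. For $\rho_X$-almost every $x$, $f_{\ell,k_\ell,d}(x)\to f_{\rho,d}(x)$ almost surely.*

**Proof of Lemma 3.1** We work in $\mathbb R^d$, with the law $\mu$ of $X^{(d)}$, and write $k=k_\ell$. By the Lebesgue–Besicovitch theorem, almost every $x$ belongs to the support of $\mu$ and has the following property. With $u=|f_{\rho,d}-f_{\rho,d}(x)|$, for every $\delta>0$ we have $\int_Bu\,d\mu\le\delta\mu(B)$ for all small enough balls $B$ centered at $x$, closed or open.

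Let $\bar B$ be the smallest closed ball centered at $x$ whose mass $q$ is at least $2k/\ell$. Its radius tends to zero, and the open ball $B$ of the same radius has mass at most $2k/\ell$. Put $\ell'=\lceil2k/q\rceil\le\ell$. Except with probability $e^{-k/4}$, at least $k$ of the first $\ell'$ points fall in $\bar B$. By the tie rule, the sum of $u$ over the $k$ neighbors is then at most
$$\sum_{i\le\ell}(u\mathbf 1_B)(X_i^{(d)})+\sum_{i\le\ell'}(u\mathbf 1_{\bar B\setminus B})(X_i^{(d)}).$$
Grouped by $i$, this is a sum of independent $[0,1]$-valued variables, with mean at most $5\delta k$ for large $\ell$. It exceeds $15\delta k$ with probability at most $(e/3)^{15\delta k}$.

Given the $X_i^{(d)}$, Hoeffding's inequality shows that the average of $Y_i-f_{\rho,d}(X_i)$ over the neighbors exceeds $\delta$ in modulus with probability at most $2e^{-2k\delta^2}$. These three bounds are summable in $\ell$, and the Borel–Cantelli lemma concludes. $\square$

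A *bracket* is a set $\{g:g^-\le g\le g^+\}$ with $0\le g^-\le g^+\le1$. Its width is $\|g^+-g^-\|_1$. The next lemma treats all training sizes at once, which is why almost sure convergence needs no larger validation set.

**Lemma 3.2** *Let $\mathcal D$ be a finite set of dimensions, $\bar\ell\ge1$ and $0<\varepsilon\le1$. The family $\{f_{\ell,k,d}:k\le\ell\le\bar\ell,\ d\in\mathcal D\}$ is covered by $\mathcal N$ brackets of width at most $3\varepsilon$, determined by the training sequence, with*
$$\mathbb E\mathcal N\le\#\mathcal D\,(1+2\varepsilon^{-1}\ln\bar\ell)^2 .$$

**Proof of Lemma 3.2** Fix $k$ and $d$. The $\ell$-th training point loses all ties, so by exchangeability it is among the $k$ neighbors of a given $x$ with probability at most $k/\ell$. When it is, it changes the estimate by at most $1/k$. Hence
$$V=\sum_{\ell=k+1}^{\bar\ell}\|f_{\ell,k,d}-f_{\ell-1,k,d}\|_1\quad\text{satisfies}\quad\mathbb EV\le\ln\bar\ell .$$
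Cut $\{k,\dots,\bar\ell\}$ greedily into at most $1+V/\varepsilon$ intervals, inside each of which these increments add up to at most $\varepsilon$. On each interval, the pointwise minimum and maximum of the $f_{\ell,k,d}$ form a bracket of width at most $\varepsilon$. Enlarge it by $\varepsilon$ on each side, within $[0,1]$. By (5), it suffices to do this for $d\in\mathcal D$ and for $k$ in a grid of size at most $1+2\varepsilon^{-1}\ln\bar\ell$. $\square$

The third lemma bounds selection bias by mutual information. This idea is due to Russo and Zou [15] and Xu and Raginsky [16]. The function $\psi$ comes from the converse argument of rate-distortion theory (Cover and Thomas [5], Chapter 10).

**Lemma 3.3** *Let $\mathcal G$ be a deterministic family of at most $e^{Rm}$ functions, and let $\delta>0$. With probability at least $1-2e^{-m\delta^2/2}$, all $g\in\mathcal G$ satisfy*
$$G(g)\le\psi^{-1}(\min(R,\ln2))+\delta\qquad\text{and}\qquad G(g)+\|g-f_\rho\|_2^2\le\sqrt{2R}+\delta .$$

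**Proof of Lemma 3.3** The summands of $G$ lie in $[-1,1]$, so the second bound follows from Hoeffding's inequality and the union bound. For the first, McDiarmid's inequality reduces the task to bounding $\mathbb E\max_gG(g)$.

Let $g^*$ be the first maximizer in some enumeration of $\mathcal G$, and let $\mathbf X$ be the vector of validation predictors. Put
$$V_i=\mathbb E[Y_i|\mathbf X,g^*],\qquad\tau_i=\mathbb E[(V_i-f_\rho(X_i))^2|\mathbf X],\qquad\tau=\frac1m\sum_i\mathbb E\tau_i .$$
Since $V_i$ is the best predictor of $Y_i$ from $(\mathbf X,g^*)$,
$$\mathbb E(Y_i-g^*(X_i))^2\ge\mathbb E(Y_i-V_i)^2=\mathbb E(Y_i-f_\rho(X_i))^2-\mathbb E\tau_i .$$
Therefore $\mathbb EG(g^*)\le\tau$.

Given the sample, draw independent Bernoulli variables $\zeta_i$ with means $Y_i$. Given $\mathbf X$, they are independent with means $f_\rho(X_i)$. Given $(\mathbf X,g^*)$, they have means $V_i$. With $\mathrm{Ent}$ denoting Shannon entropy,
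$$Rm\ge\mathrm{Ent}(g^*|\mathbf X)\ge\mathrm{Ent}(\zeta|\mathbf X)-\mathrm{Ent}(\zeta|\mathbf X,g^*)\ge\sum_i\mathbb E\big[h(f_\rho(X_i))-h(V_i)\big].$$
Let $v_i=(f_\rho(X_i)-\frac12)^2$, so that $\mathbb E[(V_i-\frac12)^2|\mathbf X]=v_i+\tau_i$. As $h(v)=\ln2-\psi((v-\frac12)^2)$, convexity and superadditivity give
$$\mathbb E\big[h(f_\rho(X_i))-h(V_i)\,\big|\,\mathbf X\big]\ge\psi(v_i+\tau_i)-\psi(v_i)\ge\psi(\tau_i).$$
One more use of Jensen's inequality yields $\psi(\tau)\le R$. $\square$

**Proof of Theorem 2.1 (sufficiency and assertion 1)** Assume (3) and (4), and fix $\rho\in\mathcal P_M$. If $M=\infty$, we may replace it by a large finite number. After rescaling, $0\le Y\le1$ and $1<M<\infty$.

We prove almost sure convergence under the additional hypothesis that, for each $t$, the sets $\{d:p_n(d)\le t\}$ corresponding to the same value of $m$ are ordered by inclusion. This gives assertion 1. It also gives weak consistency in general. Indeed, the risk does not depend on how the samples for different $n$ are coupled, the error is bounded, and every subsequence has a further subsequence on which $m$ is strictly increasing. On the latter the hypothesis is empty.

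*A lower bound on the gain.* Fix $d$ and let $r_a=\sup_{\ell\ge a}|f_{\ell,k_\ell,d}-f_{\rho,d}|$. By Lemma 3.1, Fubini's theorem and dominated convergence, $\|r_a\|_1\to0$ almost surely as $a\to\infty$. Given the training sequence, the strong law of large numbers gives $P_mr_a\to\|r_a\|_1$ for each $a$, and $G(f_{\rho,d})\to-\|f_{\rho,d}-f_\rho\|_2^2$. Hence $G(f_{\ell,k_\ell,d})$ has this same limit. Using (1) and (2), and then letting $d\to\infty$, we get
$$\liminf_n\big[G(\hat f_n)-p_n(\hat d)\big]\ge0\quad\text{a.s.}\tag{7}$$

*Upper bounds on the gain.* Let $\mathcal G_n(t)=\{f_{\ell,k,d}:k\le\ell,\ p_n(d)\le t\}$. We claim that, for $0<t<M/4$, almost surely,
$$\limsup_n\max_{g\in\mathcal G_n(t)}G(g)\le t/M,\tag{8}$$
$$\limsup_n\max_{g\in\mathcal G_n(t)}\big[G(g)+\|g-f_\rho\|_2^2\big]\le\sqrt{2\psi(t/M)} .\tag{9}$$

Fix $\delta\in(0,1)$, and put $R=\psi(t/M)+\delta$ and $\varepsilon=\varepsilon(R,\delta)$. Each value of $m$ is taken for finitely many $n$. Apply Lemma 3.2 to the largest training size and the largest set $\{d:p_n(d)\le t\}$ among those $n$. By (3) and (4), the number $\mathcal N_m$ of brackets satisfies $\mathbb E\mathcal N_m\le e^{(R-\delta+o(1))m}$. By Markov's inequality and the Borel–Cantelli lemma, $\mathcal N_m\le e^{Rm}$ for all large $m$, almost surely.

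Condition on the training sequence. Apply Lemma 3.3 to the lower ends $g^-$ of the brackets, and (6) to the differences $g^+-g^-$. The exceptional probabilities are summable in $m$. Outside the exceptional events, every $g$ in a bracket satisfies
$$G(g)\le G(g^-)+2\delta,\qquad\|g-f_\rho\|_2^2\le\|g^--f_\rho\|_2^2+2\delta .$$
Letting $\delta\downarrow0$ along a sequence proves (8) and (9).

Inequality (8) also holds for $t\ge M/4$, since
$$G(g)\le P_m(Y-f_\rho(X))^2\to\mathbb E(Y-f_\rho(X))^2\le1/4 .$$

*Conclusion.* Work on the event where (7), (8) and (9) hold for all relevant rational $t$. By (7), $t^*=\limsup_np_n(\hat d)\le1$. For rational $t>t^*$ we eventually have $\hat f_n\in\mathcal G_n(t)$, so (7) and (8) give $t^*\le t/M$. Since $M>1$, this forces $t^*=0$.

Consequently (9) applies to $\hat f_n$ for every small rational $t$. As $\liminf_nG(\hat f_n)\ge0$ by (7),
$$\limsup_n\|\hat f_n-f_\rho\|_2^2\le\sqrt{2\psi(t/M)} .$$
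Let $t\downarrow0$. $\square$

### 3.2 Necessity

We shall hide among the candidates $f_{\ell,k,d}$ exponentially many nearly independent random predictions. One of them fits the validation noise, as in Shannon's random coding argument ([5], Chapter 10). The device of letting a few labeled points dominate the neighborhoods of many others, at ever smaller scales and in fresh coordinates, comes from Preiss [13] (see also [3] and [4]). Here we need these neighborhoods to change many times, and independently, as $k$ or $d$ varies.

A *$(\theta,\eta,L)$-block* is a finite set $\Omega\subset\mathbb R^b$, equipped with a probability $\nu$, a mark $y:\Omega\to\{-1,0,1\}$, integers $d_1,\dots,d_L\le b$ and numbers $q_1,\dots,q_L>0$, with the following properties.

- **(B1)** $\nu(y=1)=\nu(y=-1)\le\eta/2$.
- **(B2)** Each point $x$ of mark $0$ carries signs $z_1(x),\dots,z_L(x)$, which are independent and uniform on $\{-1,1\}$ under $\nu_0=\nu(\,\cdot\,|y=0)$.
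- **(B3)** Call such an $x$ *$s$-good* if there is $U\subset\Omega$ with $\nu(U)=q_s$ and $|\mathbb E_\nu[y|U]-\theta z_s(x)|\le\eta$, such that, in the first $d_s$ coordinates, every point of $U$ is strictly closer to $x$ than every point of $\Omega\setminus U$. Then, for every $s$,
$$\nu_0(x\text{ is not }s\text{-good}\mid z_1,\dots,z_L)\le\eta .$$

**Lemma 3.4** *Let $\theta\in(0,1)$ be rational and $\eta\in(0,1)$. There is an integer $c\ge2$ such that, for every $L\ge1$, there exist*

- *(I) a $(\theta,\eta,L)$-block in $\mathbb R^c$;*
- *(II) a $(\theta,\eta,L)$-block in $\mathbb R^{c+L}$ with all $q_s\ge1/c$.*

*In both, all point masses are multiples of $c^{-L}$.*

The point of (I) is that the dimension does not depend on $L$.

**Proof of Lemma 3.4** Choose an integer $N\ge2$ such that $W=N(1-\theta)+2\theta\ge2/\eta$. Choose an even integer $A\ge2/\eta$, and put $B=A^2$. With $v$ the denominator of $\theta$, let $c=2NvWB^2$. In both constructions $\nu$ is proportional to the stated weights, and each nonzero mark has probability $\theta/W$, which gives (B1). Zero coordinates are appended to reach the announced dimension.

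*Block (I).* Write each *position* $i\in\{0,\dots,B^{2L}-1\}$ in base $B$ as $i=\sum_{r=1}^{2L}i_rB^{r-1}$. Set $i_{2L+1}=0$, and define the positive integer
$$\pi(i)=(2B)^{2L+1}+\sum_{r=1}^{2L}(-1)^{i_{r+1}}\,i_r\,(2B)^r .$$
If $i'<i$ and $r$ is the highest rank at which their digits differ, then
$$\operatorname{sign}(\pi(i)-\pi(i'))=(-1)^{i_{r+1}}.\tag{10}$$
Indeed, the terms of rank above $r$ agree, and those below $r$ contribute at most $2(B-1)\sum_{r'<r}(2B)^{r'}<(2B)^r$.

Let $\mathbf e_1,\mathbf e_1',\dots,\mathbf e_N,\mathbf e_N'$ be the standard basis of $\mathbb R^{2N}$. To position $i$ we attach the following nonzero integer vectors:

- $\mathbf e_\tau+\pi(i)\mathbf e'_\tau$, for $1\le\tau\le N$, each with mark $0$ and weight $1-\theta$;
- $y\sum_{\tau=1}^N(\mathbf e'_\tau-\pi(i)\mathbf e_\tau)$, for $y=\pm1$, each with mark $y$ and weight $\theta$.

Let $K$ bound the squared norms of all these vectors, and put $\Lambda=3K$. The set $\Omega$ consists of the points $\Lambda^i\mathbf a$, where $\mathbf a$ is attached to position $i$. The total weight is $WB^{2L}$, so the masses are multiples of $c^{-L}$. A point of mark $0$ at position $i$ receives the signs $z_s=(-1)^{i_{2s}}$. The digits are independent and uniform under $\nu_0$, and $B$ is even, so (B2) holds. We take all $d_s=2N$.

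Fix $x=\Lambda^i\mathbf a$ with $\mathbf a=\mathbf e_\tau+\pi(i)\mathbf e'_\tau$. For another point $x'=\Lambda^{i'}\mathbf a'$,
$$\|x\|^2-\|x-x'\|^2=\Lambda^{i+i'}\big(2\langle\mathbf a|\mathbf a'\rangle-\Lambda^{i'-i}\|\mathbf a'\|^2\big).$$
This is negative if $i'>i$, and also if $\langle\mathbf a|\mathbf a'\rangle\le0$, which covers all $x'\ne x$ at position $i$. If $i'<i$ and $\langle\mathbf a|\mathbf a'\rangle\ge1$, it lies strictly between $\Lambda^{i+i'}$ and $\Lambda^{i+i'+1}$.

At each position $i'<i$, exactly two vectors have a positive inner product with $\mathbf a$: the one of mark $0$ with the same $\tau$, and the one of mark $\operatorname{sign}(\pi(i)-\pi(i'))$. Their total weight is $1$. By increasing distance from $x$, we therefore meet $x$ itself, then the pair at position $i-1$, then the pair at position $i-2$, and so on down to position $0$, before any other point.

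Let $w=AB^{2s-2}$, and suppose that $i_{2s-1}\ge A$. The positions $i-w,\dots,i-1$ then share with $i$ all digits of rank at least $2s$. At most $w/A-1$ of them also share the digit of rank $2s-1$. For all the others, (10) gives $\operatorname{sign}(\pi(i)-\pi(i'))=z_s(x)$.

Let $U$ consist of $x$ and the pairs at these $w$ positions. Then $\nu(U)=q_s:=(w+1-\theta)/(WB^{2L})$, and
$$|\mathbb E_\nu[y|U]-\theta z_s(x)|\le\theta\,\frac{2(w/A-1)+1-\theta}{w+1-\theta}\le\frac2A\le\eta .$$
So $x$ is $s$-good. The event $i_{2s-1}<A$ is independent of the signs and has probability $1/A$, which proves (B3).

*Block (II).* We work in $\mathbb R^N\times\mathbb R^L$, with $\beta=(17L)^{-1/2}$. For $\tau\le N$ and $z\in\{-1,1\}^L$, with $z_0=0$, take the point
$$\big(\mathbf e_\tau,\ \beta(z_1-z_0),\dots,\beta(z_L-z_{L-1})\big),$$
with mark $0$, signs $z$ and weight $(1-\theta)2^{-L}$. Add the two points $x_\pm=\pm(0,\beta,\dots,\beta)$, with marks $\pm1$ and weight $\theta$ each. The total weight is $W$, the masses are multiples of $c^{-L}$, and (B2) holds.

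Keep the first $d_s=N+s$ coordinates, and fix $x$ of mark $0$. Its squared distance to the points with the same $\tau$ is less than $1$. Its squared distance to $x_\pm$ belongs to $[1,2)$, and that to any other point is at least $2$. By telescoping,
$$\|x-x_-\|^2-\|x-x_+\|^2=4\beta^2z_s(x).$$
Let $U$ consist of the points with the same $\tau$ and the point of mark $z_s(x)$. It has mass $q_s=1/W\ge1/c$ and mean mark $\theta z_s(x)$. Hence every $x$ is $s$-good. $\square$

**Proof of Theorem 2.1 (necessity and assertion 2)** It is enough to prove assertion 2. If (4) fails at $t$, then by continuity $t<M_0/4$ and $\Gamma(t)>\psi(t/M_0)$ for some finite $M_0<M$. If (3) fails, take any $M_0\in(0,M)$. After rescaling to $M_0=1$, we must construct a law with $Y\in\{0,1\}$ in each of two cases.

- *Case I: (3) fails.* Choose $R>0$ such that $2Rm\le\ln\ln\ell$ for infinitely many $n$. Choose a rational $\theta\in(0,1)$ with $\psi(\theta^2/4)<R$, and let $t=\theta^2/8$.
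- *Case II: $\Gamma(t)>\psi(t)$ for some $t\in(0,1/4)$.* Choose a rational $\theta\in(0,1)$ and a number $R$ such that $t<\theta^2/4$ and $\psi(\theta^2/4)<R<\Gamma(t)$.

In both cases, fix $\alpha\in(0,1)$ so small that
$$4\delta:=(1-\alpha)\theta^2/4-t>0 .$$

*Step 1: the distribution.* Let $\eta_j=\alpha2^{-j}$, and let $c_j$ be the integer of Lemma 3.4 for $(\theta,\eta_j)$. Start from $n_0=a_0=0$ and $Q_0=\gamma_0=1$.

At stage $j\ge1$ we choose a sample size $n=n_j>n_{j-1}$ and put $L_j=\lceil e^{Rm}\rceil$. We take the $(\theta,\eta_j,L_j)$-block of type (I) or (II), according to the case, and call its dimension $b_j$. We require that:

- (a) $m\ge j+a_{j-1}+c_j+Q_{j-1}$ and $p_n(1)\le1$;
- (b) $\ell q_s/Q_{j-1}\ge j$ for all $s\le L_j$;
- (c) there is a set $D_j$ of $b_j+1$ integers $d>a_{j-1}$ with $p_n(d)\le t$.

Such an $n$ exists. Condition (a) holds for all large $n$. In Case I, (c) holds for large $n$ by (2), since $b_j=c_j$ does not depend on $n$. Moreover, $L_j\le1+\sqrt{\ln\ell}$ along infinitely many $n$, and along those $\ell q_s\ge\ell c_j^{-L_j}\to\infty$, which gives (b). In Case II, (b) holds for large $n$ since $q_s\ge1/c_j$, and (c) holds infinitely often since $\Gamma(t)>R$.

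Next choose $a_j\ge\max D_j$ such that $p_{n_j}(d)>2$ for all $d>a_j$, and put $Q_j=Q_{j-1}c_j^{L_j}$. Let $\omega_j$ be uniform on $\{1,\dots,c_j^{L_j}\}$, independently over $j$. By the condition on the masses, there is a function $\xi_j$ of $\omega_j$ which is distributed according to the block. Choose $\gamma_j>0$ so that the vector $\gamma_j(\xi_j,\omega_j)\in\mathbb R^{b_j+1}$ always has norm at most $\gamma_{j-1}/3$. In particular, $\gamma_j\le\gamma_{j-1}/3$.

The coefficients of $X$ with indices in $D_j$ are, in increasing order, the entries of $\gamma_j(\xi_j,\omega_j)$. All other coefficients vanish. Then $X$ determines $(\omega_j)_{j\ge1}$, and its range is compact, being a continuous image of a product of finite sets.

Let $y^*$ be the first nonzero mark among $y(\xi_1),y(\xi_2),\dots$, or $0$ if there is none. Given $X$, let $Y$ be Bernoulli with mean $f_\rho(X)=(1+y^*)/2$. This defines $\rho$.

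From now on $n=n_j$, $L=L_j$ and $Q=Q_j$, and limits are taken as $j\to\infty$. By (a) and the choice of $a_j$, we have $\hat d\le a_j$.

*Step 2: the selected estimator has a positive gain.* Call *cluster* the set of points sharing a value of $(\omega_1,\dots,\omega_{j-1})$. Each cluster has probability $1/Q_{j-1}$. In any dimension $d\in D_j$, clusters have diameter at most $2\gamma_{j-1}/3$, and distinct clusters are at distance at least $\gamma_{j-1}$.

Call an observation *old* if one of its first $j-1$ marks is nonzero, and *plain* if its first $j$ marks vanish. It is plain with probability at least $1-\alpha$, and it is neither old nor plain with probability at most $\eta_j$. For an old observation, $Y=f_\rho(X)$, and this value is constant on its cluster. On any other cluster, the symmetry in (B1) gives
$$\mathbb E[Y|\omega_1,\dots,\omega_j]=(1+y(\xi_j))/2 .$$
Thus the response of a plain observation is a fair coin independent of $\omega_1,\dots,\omega_j$. For such an observation, $f_\rho(X)=1/2$ except with probability at most $\sum_{r>j}\eta_r=\eta_j$.

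Let $m'$ be the number of plain validation observations, and write $z_{s,i}$ for the $s$-th sign of the $j$-th block component of $X_i$. Given which observations are plain, the sums
$$T_s=\sum_{i\in\mathcal J_m,\ i\text{ plain}}(2Y_i-1)z_{s,i},\qquad1\le s\le L,$$
are independent simple random walks of length $m'$. By Cramér's theorem, each is at least $\theta m'$ with probability $\exp\{-m'(\psi(\theta^2/4)+o(1))\}$ as $m'\to\infty$. Now $m'\to\infty$ in probability, $m'\le m$, and $L\ge e^{Rm}$ with $R>\psi(\theta^2/4)$. If $s$ denotes the first index maximizing $T_s$, it follows that
$$\mathbb P\{T_s\ge\theta m'\}\to1.\tag{11}$$

For this $s$, let $d$ be the $d_s$-th element of $D_j$, and put
$$q=q_s/Q_{j-1},\qquad k=\lceil\ell q\rceil,\qquad g=f_{\ell,k,d}.$$
By (b) and (c), $j\le k\le\ell$ and $p_n(d)\le t$. We estimate $g$ at the validation points conditionally on the validation sample, which is independent of the training sample.

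Suppose that $X_i$ is plain and that its block component is $s$-good, with set $U$. Let $C$ be the part of its cluster on which $\xi_j\in U$. It has probability $q$, and in dimension $d$ its points are strictly closer to $X_i$ than all others. Let $N_C$ be the number of training points in $C$, and $S_C$ the sum of their responses. Then
$$|kg(X_i)-S_C|\le|N_C-k| .$$
Both $N_C$ and $S_C$ have variance at most $k$. Their means are within $1$ of $k$ and $k\,\mathbb E[Y|X\in C]$, respectively. So the conditional mean of $|g(X_i)-\mathbb E[Y|X\in C]|$ is at most $4/\sqrt k$. By (B3), $\mathbb E[Y|X\in C]$ is within $\eta_j$ of $(1+\theta z_{s,i})/2$.

The index $s$ depends only on which validation observations are plain, and on their responses and signs. By (B3), the expected fraction of validation observations that are plain but not $s$-good is therefore at most $\eta_j$.

If $X_i$ is old, then $|g(X_i)-Y_i|\le(k-N')_+/k$, where $N'$ counts the training points in its cluster. Since $N'$ stochastically dominates a binomial variable with parameters $(\ell,q)$, this has conditional mean at most $2/\sqrt k$.

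Combining these estimates, we obtain
$$G(g)=\frac1m\sum_{i\text{ plain}}\Big[\frac14-\Big(Y_i-\frac{1+\theta z_{s,i}}2\Big)^2\Big]+o_{\mathbb P}(1)=\frac{\theta T_s}{2m}-\frac{m'\theta^2}{4m}+o_{\mathbb P}(1).$$
By (11), $G(g)\ge(1-\alpha)\theta^2/4-o_{\mathbb P}(1)$. Since $p_n(d)\le t$, (1) implies
$$G(\hat f_n)\ge G(g)-t\ge4\delta-o_{\mathbb P}(1).\tag{12}$$

*Step 3: no accurate candidate has such a gain.* Let $R'=2R+1$, and take $\varepsilon=\varepsilon(R',\delta)$ as in (6). We claim that, with probability tending to one, there is a family $\mathcal G$ of at most $e^{R'm}$ functions, determined by the training sample, such that every $f_{\ell,k,d}$ with $d\le a_j$ is within $\varepsilon$ of a member of $\mathcal G$, uniformly on the support of $X$.

Coefficients that vanish identically do not affect the estimates. By (a), we thus need only consider at most $a_{j-1}+b_j+2\le m+L+2$ values of $d$. For large $j$ this number is at most $Q$, because $Q\ge2^L$ and $L\ge e^{Rm}$.

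For each of these $d$, we put in $\mathcal G$ the function $f_{\rho,d}$, together with the estimates given by the grids (5) for the two ranges $k\le Q$ and $k\ge\ell/(2Q)$. Since $\ln Q\le m(L+1)$ by (a), for large $j$ we have
$$\#\mathcal G\le(m+L+2)\big(3+4\varepsilon^{-1}\ln(2Q)\big)\le e^{R'm}.$$

There remains the range $Q<k<\ell/(2Q)$, which is empty unless $\ell>2Q^2$. In that case, except with probability $Qe^{-Q/4}$, each of the $Q$ equally likely values of $(\omega_1,\dots,\omega_j)$ occurs at least $\ell/(2Q)$ times in the training sample. Then $f_{\ell,k,d}(x)$ is the mean response of the first $k$ training points with $X_i^{(d)}=x^{(d)}$. We apply Hoeffding's inequality and the union bound over $k$, over at most $Q$ dimensions, and over at most $Q$ values of $x^{(d)}$. All these means are within $\varepsilon$ of $f_{\rho,d}(x)$, except with probability
$$2Q^2\sum_{k>Q}e^{-2k\varepsilon^2}\to0 .$$
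This proves the claim.

Conditionally on the training sample, apply (6) to the functions $|g'-f_\rho|$ with $g'\in\mathcal G$ and $\|g'-f_\rho\|_1\le2\varepsilon$. With probability tending to one, the inequality $\|\hat f_n-f_\rho\|_1\le\varepsilon$ then implies
$$G(\hat f_n)\le2P_m|\hat f_n-f_\rho|\le2(\delta+\varepsilon)<3\delta .$$
In view of (12), $\mathbb P\{\|\hat f_{n_j}-f_\rho\|_1>\varepsilon\}\to1$. Since $\|\cdot\|_2\ge\|\cdot\|_1$, assertion 2 follows. $\square$

**Proof of Corollary 2.1** All four penalties satisfy (2). For the first, $\#\{d:\lambda_d\le t\sqrt m\}\le\Delta e^{2t^2m/M^2}$. Hence, for $t<M/2$,
$$\Gamma(t)\le2t^2/M^2\le t/M\le\psi\big(t/(2M)\big),$$
which is (4) with $2M$ in place of $M$. For the other three, $\Gamma(t)$ equals $t^2/\kappa^2$, $t/\kappa$ and $\limsup_n\ln d_n/m$, respectively. We insert these in (4) and recall that $\psi(u)/u\downarrow2$ as $u\downarrow0$. $\square$
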